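\documentclass[aps,prx,onecolumn,nofootinbib,amsmath,amssymb]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage{enumitem}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\title{Sharp detectability boundary for overlapping higher-order interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a network is the pairwise trace of many groups, each group is hidden mainly by the others. The statistical limit for recovering a single group is known, and a minimum description length (MDL) criterion attains it. Here we find the limit when $\Theta(N^2/\ln^2N)$ groups of logarithmic size, with heterogeneous sizes and densities, overlap on $N$ nodes and cover a constant fraction of all pairs. We assign each group an explicit effective gain--cost ratio. Below ratio one, no estimator locates a positive fraction of the groups, even partially. Above it, an MDL estimator recovers almost all of them without knowing their number, sizes or densities, or the background density. The effective ratio can exceed the single-interaction ratio by an arbitrarily large factor, so joint reconstruction reaches interactions that the single-interaction criterion rejects.
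\end{abstract}
\maketitle

\section{Introduction}
Many networks record only the pairwise ties left behind by groups, such as teams of authors or boards of directors. Hypergraph reconstruction seeks to infer the groups from those ties~\cite{young}. Its statistical limits depend on how groups interfere with each other, since the edges that obscure one group were mostly produced by other groups.

For one group in an otherwise random graph, the limit is well understood~\cite{hwx}. Zang, Zhang and Kirkley~\cite{zzk} connected it to the minimum description length (MDL) principle. Their Propositions~1 and~2 concern a single interaction of known size $s\to\infty$, $s=o(N)$, with density $c$ over a known background $\rho$, where $c$, $1-c$ and $c-\rho$ are bounded below. They show that the boundary for recovery is $\lambda=1$, where
\begin{equation}
\lambda=\binom s2D_{\rm KL}(c\Vert\rho)\Big/\ln\binom Ns ,
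\label{eq:single}
\end{equation}
and that MDL attains it without knowing $c$. For coexisting interactions they give numerical evidence that the same ratio predicts what their algorithm finds, and leave the statistical limit undetermined.

Existing theory for many groups lies on either side of the sizes at which Eq.~\eqref{eq:single} is critical for constant densities, namely $s=\Theta(\ln N)$. For hyperedges of one bounded size, the threshold exponents are known for exact~\cite{bgp,bgpy} and noisy~\cite{glx} projections. For several bounded sizes there is a sufficient condition~\cite{mg}. For large overlapping cliques, identifiability has been proved by showing that every large clique of the graph lies in a planted one~\cite{nrs,grs}, and the recent results of Ref.~\cite{grs} require sizes that are a power of $N$. We know of no result that determines which members of a heterogeneous, overlapping population can be recovered at the critical size.

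Here we answer this question when the interactions cover a constant fraction of all pairs. We replace Eq.~\eqref{eq:single} by an effective ratio $\lambda^\star$, prove that $\lambda^\star=1$ is the boundary for every estimator, and show that MDL attains it with all model parameters unknown.

The form of the answer has a precedent in the maximum decodable subset of a multiple-access channel~\cite{mk}. The coding arguments used there do not transfer, because the pairs inside a node set are far from independent. Our proof instead interpolates between the graph and a simple side channel, in the spirit of Refs.~\cite{gt,bm}. We control the interpolation with a lemma on Lipschitz functions whose greedy encoding is inspired by Ref.~\cite{kw}. A separate compression argument then shows that a near-optimal description must consist of the true hyperedges.

\section{Detection objective}

\subsection{Description lengths}
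Write $M=\binom N2$ and $\ell=\ln N$. We measure information in nats, and denote entropy by $H$ and binary entropy by $h$. The latent node sets $S=(S_1,\dots,S_K)$ are independent, with $S_k$ uniform among sets of size $s_k$. Interaction $k$ produces each of its internal pairs with probability $c_k$, and the background produces every pair with probability $\rho_0$, all independently. The observed graph $G$, with edge indicators $Y_e$, is the union. For $\rho_0=0$ this is the projection rule in the benchmarks of Ref.~\cite{zzk}; see also Ref.~\cite{gkl}.

Let $\pi_k=\binom{s_k}2/M$. The parameters may vary arbitrarily with $N$, subject to
\begin{equation}
\frac{\ell}{C}\le s_k\le C\ell,\qquad
\frac1C\le c_k\le1-\frac1C,\qquad
0\le\rho_0\le1-\frac1C,\qquad
\frac1C\le\sum_k\pi_k\le C
\label{eq:model}
\end{equation}
for some constant $C$. The \emph{load} $\sum_k\pi_k$ is the mean number of interactions covering a pair, and $K=\Theta(M/\ell^2)$.

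A candidate hypergraph $\cH$ consists of a background density $b_0$ and a finite multiset of node sets $T$, $|T|\ge2$, with densities $b_T$. All densities are multiples of $1/\lceil\ell\rceil$ in $(0,1)$. We combine overlapping hyperedges by the noisy-OR rule~\cite{yl}, so that pair $e$ receives the probability
\[
\theta_e(\cH)=1-(1-b_0)\prod_{T\supseteq e}(1-b_T).
\]
The data and model codes are
\begin{align*}
L_{\rm data}&=-\sum_e\bigl[Y_e\ln\theta_e+(1-Y_e)\ln(1-\theta_e)\bigr],\\
L_{\rm model}&=\ln\lceil\ell\rceil+\sum_{T}\ln\Bigl[|T|(|T|-1)\binom N{|T|}\lceil\ell\rceil\Bigr].
\end{align*}
The model code is essentially that of Ref.~\cite{zzk} with the densities added. The weights $e^{-\text{cost}}$ of individual hyperedges are at most $1/2$ and sum to at most one, so $\sum_\cH e^{-L_{\rm model}}\le e^2$. Our estimator $\hat\cH$ is any minimizer of
\begin{equation}
L_t(G,\cH)=L_{\rm data}+t\,L_{\rm model}+\kappa_N\sum_T\binom{|T|}2 .
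\label{eq:objective}
\end{equation}
The weight $t>1$, a device familiar from Ref.~\cite{bc}, can be arbitrarily close to one. The last term, with $\kappa_N\to0$, breaks near-ties in favor of covering fewer pairs.

\subsection{Gain, cost, and detectability}
For a fixed pair $e$, let $X_k$ indicate that $e\subseteq S_k$, and write $Y=Y_e$. The $X_k$ are independent Bernoulli$(\pi_k)$ variables, and
\begin{equation}
\Prob(Y=0\mid X)=(1-\rho_0)\prod_k(1-c_k)^{X_k}.
\label{eq:channel}
\end{equation}
For $A\subseteq[K]$ define
\[
\phi(A)=H(Y\mid X_A),\qquad J(A)=M[\phi(\varnothing)-\phi(A)],\qquad R(A)=\sum_{k\in A}R_k,\qquad R_k=\ln\binom N{s_k}.
\]
Thus $J(A)$ is the joint gain from specifying the interactions in $A$, and $R(A)$ is their cost. The gain $J(A)=M\,I(X_A;Y)$ is increasing and supermodular, because the $X_k$ are independent.

We rank the interactions by the density decomposition of $J$~\cite{fuj}. Start from $A_0=\varnothing$. Let $B_i$ be the largest nonempty subset of $[K]\setminus A_{i-1}$ maximizing
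\begin{equation}
\frac{J(A_{i-1}\cup B)-J(A_{i-1})}{R(B)},
\label{eq:ratio}
\end{equation}
set $A_i=A_{i-1}\cup B_i$, and repeat until $A_i=[K]$. A largest maximizer exists because, by supermodularity, a union of maximizers is a maximizer. The \emph{effective gain--cost ratio} $\lambda_k^\star$ of each $k\in B_i$ is the maximum value in Eq.~\eqref{eq:ratio}.

\subsection{Optimality of the detectability boundary}
To compare two families of node sets, pad them with empty sets and let $d$ be the smallest total size of symmetric differences over one-to-one matchings. This loss charges for missed and spurious hyperedges alike. Call $t$ \emph{regular} if
\[
\lim_{\delta\to0}\limsup_{N\to\infty}K^{-1}\#\{k:|\lambda^\star_k-t|\le\delta\}=0 .
\]
When the empirical distribution of the ratios converges, as it does on $[0,\infty]$ along a subsequence, all but countably many $t$ are regular.

\step{Theorem.} \emph{Assume Eq.~\eqref{eq:model}.}
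\begin{enumerate}[label=(\alph*)]
\item \emph{The mutual information is $I(S;G)=\sum_k\min\{\lambda_k^\star,1\}R_k+o(M)$.}
\item \emph{Fix $\epsilon>0$. For every estimator that returns a list $\mathcal L$ of $N^{O(1)}$ sets of size $O(\ell)$, even one that knows all parameters,}
\[
\frac1K\sum_{k:\lambda^\star_k<1-\epsilon}\E\max_{T\in\mathcal L}\frac{|T\cap S_k|}{s_k}\longrightarrow0 .
\]
\item \emph{For each $t>1$ there is a sequence $\kappa_N\to0$, depending only on $t$, with the following property. If $t$ is regular and $A=\{k:\lambda^\star_k>t\}$, then}
\[
\E\,d\bigl(\hat\cH,(S_k)_{k\in A}\bigr)=o(K\ell).
\]
\emph{Any sequence tending to zero more slowly also works.}
\end{enumerate}

The total size of all interactions is $\Theta(K\ell)$. Part (c) therefore says that $\hat\cH$ reproduces almost every interaction in $A$ up to $o(\ell)$ nodes, and contains almost nothing else. Taking $t$ near one matches part (b), so the boundary is $\lambda^\star=1$. Parts (a) and (b) are proved in Appendix~\ref{app:limit}, and part (c) in Appendix~\ref{app:mdl}.

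\section{Results}
\subsection{Comparison with the single-interaction ratio}
Let $\rho$ be the mean edge density of $G$. The mean density inside $S_k$ is asymptotically $1-(1-c_k)(1-\rho)$. Substituting these two values in Eq.~\eqref{eq:single} gives the ratio $\lambda_k$ that Ref.~\cite{zzk} assigns to a planted hyperedge, and $\lambda_k=(1+o(1))J(\{k\})/R_k$. Equation~\eqref{eq:base} below implies
\[
J(\{k\})\le\lambda^\star_kR_k\le J([K])-J([K]\setminus\{k\}).
\]
Hence $\lambda_k^\star\ge(1-o(1))\lambda_k$, and the criterion $\lambda_k>1$ remains sufficient for almost all interactions in the presence of overlap. The two bounds coincide for $K=1$, and they agree asymptotically as the load tends to zero at fixed $\rho_0>0$. At positive load the criterion is no longer necessary, as two examples with $\rho_0=0$ show.

\subsection{Gains from joint reconstruction}
First take identical interactions with size $s\sim a\ell$, density $c$ and load $\mu$. By symmetry $B_1=[K]$, so
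\[
\lambda^\star\to\frac a{2\mu}\Bigl[h(e^{-c\mu})-\E\,h\bigl((1-c)^Z\bigr)\Bigr],\qquad Z\sim{\rm Poisson}(\mu).
\]
With $\mu=\ln2$ and $c$ near one, the graph has density near $1/2$. The condition $\lambda>1$ then requires $s\approx2\log_2N$, whereas the true boundary is $s\approx2\ln N$, about $31\%$ smaller.

Next take two classes, with loads $1$ and $\mu_2$ and sizes $a_1\ell$ and $a_2\ell$. If $a_1$ is large enough, the first class is $B_1$. For the second class, as $\mu_2\to0$,
\[
\lambda^\star\sim\frac{a_2c_2}{2e}\ln\frac1{\mu_2},
\]
while $\lambda$ stays bounded. Identifying the large interactions removes the noise that hid the small ones, and $\lambda^\star/\lambda$ is unbounded.

\section{Conclusion}
We have extended the optimality of MDL reconstruction from one interaction to an extensive, heterogeneous population of overlapping interactions. The boundary is still a unit gain--cost ratio, but the gain must be computed jointly.

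The theorem concerns almost all interactions in the regime of Eq.~\eqref{eq:model}. It does not treat bounded sizes, vanishing densities or vanishing load. It applies to the exact minimizer of Eq.~\eqref{eq:objective}, whose data code differs from the ownership code of Ref.~\cite{zzk}, and our proof gives no explicit rate for $\kappa_N$. We make no claim about efficient search.

\appendix
\section{Setting}

\subsection{Properties of the effective ratios}
The maxima in Eq.~\eqref{eq:ratio} do not increase with $i$, since otherwise $B_i\cup B_{i+1}$ would beat $B_i$. For any $B$, supermodularity gives
\[
J(B)=\sum_i[J(B\cap A_i)-J(B\cap A_{i-1})]\le\sum_i[J(A_{i-1}\cup(B\cap B_i))-J(A_{i-1})]\le\sum_{k\in B}\lambda^\star_kR_k,
\]
with equality when $B$ is one of the $A_i$. So if $A=[K]$ or $A=\{k:\lambda_k^\star>t\}$, then
\begin{equation}
J(A)=\sum_{k\in A}\lambda^\star_kR_k,\qquad
M[\phi(A\setminus B)-\phi(A)]\ge\sum_{k\in B}\lambda^\star_kR_k\quad(B\subseteq A).
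\label{eq:base}
\end{equation}
Call a vector $x\ge0$ \emph{feasible} if $\sum_{k\in B}x_k\le\phi([K]\setminus B)-\phi([K])$ for all $B$. In particular, $x_k=\lambda_k^\star R_k/M$ is feasible.

\subsection{Independent memberships}
In the \emph{independent model}, each node joins $S_k$ independently with probability $p_k=\sqrt{\pi_k}$. The single-pair law, and hence $\phi$, is unchanged. Also $Np_k=s_k+O(1)$ and $H(S_k)=(1+o(1))R_k=(1+o(1))s_k\ell$.

Couple the two models by adding or deleting random nodes. Each set changes by $O(\sqrt\ell)$ nodes in expectation, so the covering interactions change on $O(K\ell^{3/2})=o(M)$ pairs. Let the graphs agree on all other pairs. By Fano's inequality applied to each pair, either graph has entropy $o(M)$ given the other.

We write $\sigma_v=\{k:v\in S_k\}$, which has size $O(N/\ell)$ with probability $1-o(1)$. We write $G_\tau$ for the observation of each pair independently with probability $\tau$. Entropies are always conditioned on which pairs are observed.

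Put $s=7C\ell$. In the independent model, the following hold with probability $1-o(1)$.
\begin{enumerate}[label=(T\arabic*)]
\item Every $S_k$ has at most $s$ nodes, and every pair lies in at most $\ell$ of the sets.
\item Any $g\le\ell^3$ of the sets satisfy $\sum|S_k|-|\bigcup S_k|\le3g$.
\item For fixed $\epsilon>0$ and small enough fixed $\omega>0$, every node set $D$ with $|D|\le\omega N$ meets at most $N$ of the sets in $\epsilon\ell$ or more nodes.
\end{enumerate}
Property (T1) follows from Chernoff bounds. For (T2), condition on the sizes and reveal the nodes one at a time. The chance of $3g$ repetitions is $N^{-(3-o(1))g}$, and there are at most $N^{2g}$ choices of sets. For (T3), the failure probability is at most $2^NK^N(eC\omega/\epsilon)^{\epsilon\ell N}\to0$.

\step{Lemma 1 (sampling).} \emph{Let $w_k\ge\pi_k$ with $\max_kw_k\to0$, and let $\mathcal K$ contain each $k$ independently with probability $\pi_k/w_k$. Given $\mathcal K$, draw independent $X'_k\sim{\rm Bernoulli}(w_k)$ for $k\in\mathcal K$, and generate $Y'$ from them by Eq.~\eqref{eq:channel}. Let $x$ be feasible with $x_k=O(\pi_k)$. With probability $1-o(1)$ over $\mathcal K$, we have $\sum_{\mathcal K}w_k\le C+1$, $H(Y'\mid X'_{\mathcal K})=\phi([K])+o(1)$, and, uniformly in $B\subseteq\mathcal K$,}
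\[
H(Y'\mid X'_{\mathcal K\setminus B})\ge\phi([K])+\sum_{k\in B}x_kw_k/\pi_k-o(1).
\]

\noindent\emph{Proof.} Split $[K]$ into finitely many cells on which $c_k$ and $x_k/\pi_k$ vary by at most $\delta$. By Chebyshev's inequality, the $w$-mass of $\mathcal K$ in each cell equals the $\pi$-mass of the cell up to $o(1)$. Given $B$, choose $B'\subseteq[K]$ whose $\pi$-mass in each cell matches the $w$-mass of $B$ up to $o(1)$, with $B'=\varnothing$ if $B=\varnothing$.

By Poisson approximation, the cellwise counts of ones in $X'_{\mathcal K\setminus B}$ and $X_{[K]\setminus B'}$ can be coupled to agree with probability $1-o(1)$. The probabilities of $Y'=0$ and $Y=0$ given these vectors then differ by $O(\delta)+o(1)$ in mean. Likewise $\sum_Bx_kw_k/\pi_k=\sum_{B'}x_k+O(\delta)+o(1)$. Apply feasibility to $B'$, use the uniform continuity of $h$, and let $\delta\to0$. \hfill$\square$

\section{The information limit}
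\label{app:limit}
We work in the independent model. A \emph{hint at level $\epsilon_k$} is a set $V_k\supseteq S_k$ that contains each other node independently with probability $N^{-\epsilon_k}$. Write $V=(V_k)_k$.

\step{Proposition 1.} \emph{Fix $\tau\in(0,1]$. Let $x$ be feasible, and let the hints have levels $\epsilon_k\in[0,1/2]$. Then}
\[
I(S;G_\tau\mid V)\ge\sum_k\min\{\tau Mx_k,\,(1-\epsilon_k)H(S_k)\}-o(M).
\]
\emph{The lower bound on the load is not needed.}

\medskip\noindent\emph{Outline.}
\begin{itemize}
\item We gradually trade observed pairs for sharper hints, whose information is explicit.
\item Most memberships either have no effect on the best prediction of a pair, or are \emph{exposed}.
\item A pair is at least as informative as it would be if the unexposed memberships were fresh noise.
\item Exposed memberships are already almost determined, so sharper hints say little about them. The trade therefore cannot increase the information.
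\end{itemize}

\subsection{A core lemma}
For $f:\{0,1\}^n\to\mathbb R$, let $\bar f(\theta)$ be its mean under independent Bernoulli$(\theta_u)$ coordinates. This function is multilinear. Write $\partial_Q=\prod_{u\in Q}\partial/\partial\theta_u$. Given $\theta$ and $\theta'$, let $\theta^T$ equal $\theta'$ on $T$ and $\theta$ elsewhere.

\step{Lemma 2.} \emph{Fix $\alpha\in(0,1/2)$ and an integer $j\ge2$. Let $n\le N$ with $N$ large, let $\theta,\theta'\in[\alpha,1-\alpha]^n$, and suppose that flipping one coordinate changes $f$ by at most $\ln(1/\alpha)$. There are a set $\mathcal P$ of at most $Ns^{7j}$ pairs, determined by $(f,\theta)$, and a family $\mathcal U$, determined by $(f,\theta,\theta')$, with}
\[
\ln|\mathcal U|\le s\ell/j+O(s\ln s),
\]
\emph{such that the following holds. Every $T$ of size at most $s$ that contains no pair of $\mathcal P$ has a subset $U\in\mathcal U$, its core, for which}
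\[
|\partial_u\bar f(\theta^T)-\partial_u\bar f(\theta)|=O(s^{-5})\qquad\text{for all }u\in T\setminus U .
\]

\noindent\emph{Proof.} Call $Q$, with $|Q|\ge2$, \emph{heavy at $U$} if $|\partial_Q\bar f(\theta^U)|>s^{-3|Q|}$. Parseval's identity for the discrete derivative of $f$ in coordinate $w$ gives
\[
\sum_{Q\ni w}(\alpha/2)^{|Q|-1}\bigl(\partial_Q\bar f(\theta^U)\bigr)^2\le\ln^2(1/\alpha).
\]
So for given $U$ and $w$, at most $s^{7a}$ heavy sets of size $a$ contain $w$. Form $\mathcal P$ by taking one pair from each set of size less than $j$ that is heavy at $\varnothing$.

Build an ordered set $U=(u_1,u_2,\dots)$, starting empty. As long as possible, append a nonempty $Q\subseteq T\setminus U$ of either of two kinds:
\begin{enumerate}[label=(\roman*)]
\item $|Q|\ge j$ and $Q$ is heavy at $U$;
\item for some $i$, the set $Q\cup\{u_i\}$ is heavy at $U_{<i}=\{u_1,\dots,u_{i-1}\}$.
\end{enumerate}
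Without reference to $T$, a move that appends $a$ nodes has at most $Ns^{7a}$ choices in case (i), and at most $s^{15a}$ in case (ii). There are at most $s/j$ moves of kind (i), and at most $s$ nodes are appended in total. Hence the family $\mathcal U$ of possible outcomes has at most $N^{s/j}s^{O(s)}$ members.

At termination, multilinearity and the failure of (ii) give, for nonempty $Q\subseteq T\setminus U$,
\begin{equation}
|\partial_Q\bar f(\theta^U)-\partial_Q\bar f(\theta)|\le\sum_i|\partial_{Q\cup\{u_i\}}\bar f(\theta^{U_{<i}})|\le s^{-3|Q|-2}.
\label{eq:tele}
\end{equation}
It follows that $|\partial_Q\bar f(\theta^U)|\le2s^{-3|Q|}$ whenever $|Q|\ge2$. For $|Q|<j$ this uses Eq.~\eqref{eq:tele} and the avoidance of $\mathcal P$, and for $|Q|\ge j$ it uses the failure of (i). Now expand
\[
\partial_u\bar f(\theta^T)=\sum_{Q:\,u\in Q\subseteq T\setminus U}\partial_Q\bar f(\theta^U)\prod_{w\in Q\setminus\{u\}}(\theta'_w-\theta_w).
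\]
The terms with $|Q|\ge2$ total at most $\sum_{a\ge2}2s^{a-1}s^{-3a}=O(s^{-5})$ in absolute value. Equation~\eqref{eq:tele} handles $Q=\{u\}$. \hfill$\square$

\subsection{Proof of Proposition 1}
Fix small $\alpha,\delta>0$. Flip each edge indicator independently with probability $\alpha$ to obtain $\tilde G$, with indicators $\tilde Y_e$. This can only lose information. Put
\[
r_k=Np_k\ell=(1+o(1))H(S_k),\qquad \nu_k=\min\{Mx_k/r_k,\,(1-\delta-\epsilon_k)/\tau\}.
\]
Decrease $x_k$ to $\nu_kr_k/M$, so that $x$ remains feasible and $x_k=O(\pi_k)$. For $y,z\in[0,\tau]$, let $V^z$ be nested hints at levels $\epsilon_k+z\nu_k\le1-\delta$, let the observations $\tilde G_y$ be nested, and set
\[
F_N(y,z)=I(S;\tilde G_y,V^z)/M .
\]
Fix $y,z,\Delta$ with $0<\Delta\le y$ and $z+\Delta\le\tau$, and write $W=(\tilde G_y,V^z)$.

\step{Step 1 (exposed memberships).} Let $W_v$ be $W$ without the values of the pairs at $v$, and let $\mathcal F_v=(W_v,(S_k\setminus\{v\})_k)$. Put $q_k=\Prob(v\in V^z_k)\ge N^{\delta-1}$ and $w_k=p_k/q_k$, so that $\max_kw_k\to0$. Given $\mathcal F_v$, the set $\sigma_v$ contains each $k$ with $v\in V_k^z$ independently with probability $w_k$.

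Let $f_v$ be the negative log-probability, given $W_v$, of the vector of observed values at $v$. Given $S$ and $W_v$, these values are independent with means in $[\alpha,1-\alpha]$. Thus $f_v$ satisfies the hypothesis of Lemma~2. For $\sigma\subseteq[K]$ and an observed pair $uv$, define
\[
\theta_u(\sigma)=\alpha+(1-2\alpha)\Bigl[1-(1-\rho_0)\prod_{k\in\sigma:\,u\in S_k}(1-c_k)\Bigr],\qquad
\Lambda_{uv}(\sigma)=\partial_u\bar f_v(\theta(\sigma)).
\]
Fix $\gamma>0$. When $u\in S_k$, $v\in V^z_k$ and $uv$ is observed, call $(k,u)$ \emph{exposed at $v$} if
\[
\E\bigl[\,|\Lambda_{uv}(\sigma_v\cup\{k\})-\Lambda_{uv}(\sigma_v)|\bigm|\mathcal F_v\bigr]>\gamma .
\]
Let $\beta_k$ be the probability of exposure conditional on those three events. By symmetry it does not depend on $u$ or $v$.

\step{Step 2 (information in a pair).} We claim that
\begin{equation}
F_N(y,z)-F_N(y-\Delta,z)\ge\Delta\Bigl[\sum_kx_k(1-\beta_k)-h(\alpha)-O(\gamma)\Bigr]-o(1).
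\label{eq:pair}
\end{equation}
Condition on $e=uv$ being observed, and let $W^{-e}$ be $W$ without $\tilde Y_e$. By the chain rule, and because conditioning reduces entropy, the left side is at least $\Delta[H(\tilde Y_e\mid W^{-e})-\phi([K])-h(\alpha)]$.

The set $\mathcal K=\{k:u\in S_k,\ v\in V^z_k\}$ contains each $k$ independently with probability $p_kq_k=\pi_k/w_k$, so Lemma~1 applies. Let $B$ be its unexposed part, which is determined by $\mathcal F_v$. Remove the elements of $B$ from $\sigma_v$ one at a time. With $\sigma^k=\sigma_v\setminus\{i\in B:i\ge k\}$, this gives
\begin{equation}
\E\bigl[|\Lambda_{uv}(\sigma_v)-\Lambda_{uv}(\sigma_v\setminus B)|\bigm|\mathcal F_v\bigr]
\le\sum_{k\in B}w_k\,\E\bigl[|\Lambda_{uv}(\sigma^k\cup\{k\})-\Lambda_{uv}(\sigma^k)|\bigm|\mathcal F_v\bigr]=O(\gamma)
\label{eq:remove}
\end{equation}
on the event of Lemma~1. The last bound holds because $\sigma^k$ is distributed as $\sigma_v$ conditioned on an event of probability at least $\prod_{i\in B}(1-w_i)\ge e^{-2(C+1)}$.

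Let $P=\Prob(\tilde Y_e=1\mid W^{-e})$ and $D=\ln[(1-P)/P]$. Then $D$ is the discrete derivative of $f_v$ in coordinate $u$. Given $(\mathcal F_v,\sigma_v)$, it has mean $\Lambda_{uv}(\sigma_v)$ and is independent of $\tilde Y_e$. Put $\bar\theta=\E[\theta_u(\sigma_v)\mid\mathcal F_v,\sigma_v\setminus B]$. Then
\[
H(\tilde Y_e\mid W^{-e})=\E\bigl[-\ln(1-P)+\bar\theta D\bigr]+\E\bigl[(\theta_u(\sigma_v)-\bar\theta)\Lambda_{uv}(\sigma_v)\bigr].
\]
The first integrand is a cross-entropy, and is at least $h(\bar\theta)$. The second expectation would vanish with $\Lambda_{uv}(\sigma_v\setminus B)$ in place of $\Lambda_{uv}(\sigma_v)$, so it is $O(\gamma)+o(1)$ by Eq.~\eqref{eq:remove}. Flipping only increases entropy, so Lemma~1 gives
\[
\E\,h(\bar\theta)\ge\phi([K])+\E\sum_{k\in B}x_kw_k/\pi_k-o(1)=\phi([K])+\sum_kx_k(1-\beta_k)-o(1).
\]
This proves Eq.~\eqref{eq:pair}.

\step{Step 3 (information in a hint).} We claim that
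\begin{equation}
F_N(y,z+\Delta)-F_N(y,z)\le\Delta\sum_kx_k(1-\beta_k)+o(1).
\label{eq:hint}
\end{equation}
Fix integers $m$ and $j$. Order the nodes at random, and call the first $\lfloor N/\ell^2\rfloor$ the \emph{pool}. At each node $v$, draw $m$ independent \emph{backgrounds} from the law of $\sigma_v$ given $V^z$. Denote all of this auxiliary randomness by $\Xi$. It depends on the other variables only through $V^z$.

The \emph{probes} of $k$ are the first $m$ nodes of $V^z_k$. With probability $1-o(1)$, (T1) holds, all probes lie in the pool, and all $|V_k^z|\ge N^\delta/2$. Otherwise set every $U_k=\varnothing$.

For each probe $v$ of $k$, and each background $\sigma\not\ni k$ at $v$, apply Lemma~2 to $f_v$ with $\theta=\theta(\sigma)$ and $T=\{u\in S_k:uv\text{ is observed}\}$. Take $\theta'$ to be the vector that $\theta(\sigma\cup\{k\})$ would be if $S_k$ contained every node. Then $\theta^T=\theta(\sigma\cup\{k\})$. Let $U_k\subseteq S_k$ be the union of the at most $m^2$ cores, skipping cases in which $T$ contains a pair of $\mathcal P$. The family $U=(U_k)_k$ has three properties.
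\begin{itemize}
\item \emph{It is cheap to describe.} The backgrounds at pool nodes involve $O(N^2/\ell^3)$ interactions in expectation, so listing their node sets costs $o(M)$. Together with $W$ and $\Xi$, these sets determine all the families $\mathcal U$. Hence $H(U\mid W,\Xi)\le O(m^2M/j)+o(M)$.
\item \emph{Skipping is rare.} By (T1), each of the $mN$ backgrounds forbids at most $\ell Ns^{7j}$ indices $k$, and these do not depend on the ordering. A given node is a probe of a given $k$ with probability at most $2mN^{-\delta}$. The expected number of $k$ with a skipped case is therefore at most $N^{2-\delta+o(1)}$.
\item \emph{It contains the exposed share of $S_k$.} Condition on $u\in S_k$, and let $v$ be the first node of $V_k^z$ for which $uv$ is observed. This is a uniform choice from a set whose binomial size is concentrated, so $(k,u)$ is exposed at $v$ with probability $\beta_k+o(1)$. The node $v$ is a probe except with probability $(1-y)^{m-1}+o(1)$. Under exposure, each background makes adding $k$ change $\Lambda_{uv}$ by more than $\gamma/2$ with probability at least $\gamma/[4\ln(1/\alpha)]$. Any such background puts $u$ in a core, unless it is skipped.
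\end{itemize}
Consequently
\[
\sum_k\nu_k\ell\,\E|S_k\setminus U_k|\le M\sum_kx_k(1-\beta_k)+(\eta_m+o(1))M,
\]
where $\eta_m\to0$ as $m\to\infty$.

Given $S$, the hint $V^{z+\Delta}_k$ retains each member of $S_k$, and retains each other node of $V_k^z$ with probability $N^{-\Delta\nu_k}$. Compare this with the law that retains $U_k$ surely and all other nodes of $V_k^z$ with that probability. The divergence is $\Delta\nu_k\ell\,|S_k\setminus U_k|$. Therefore
\begin{equation}
I(S;V^{z+\Delta}\mid W)\le H(U\mid W,\Xi)+\Delta\sum_k\nu_k\ell\,\E|S_k\setminus U_k|.
\label{eq:hintbound}
\end{equation}
Letting $N$, then $j$, then $m$ tend to infinity proves Eq.~\eqref{eq:hint}.

\step{Step 4 (interpolation).} The functions $F_N$ are uniformly Lipschitz. In $y$ this holds because a pair carries at most $\ln2$ nats, and in $z$ by Eq.~\eqref{eq:hintbound} with empty $U_k$. Every subsequence thus has a further subsequence converging uniformly to a Lipschitz function $F$.

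Subtract Eq.~\eqref{eq:hint} from Eq.~\eqref{eq:pair}, so that the $\beta_k$ cancel. Let $N\to\infty$, then $\gamma\to0$, then $\Delta\to0$. We obtain $\partial_yF\ge\partial_zF-h(\alpha)$ almost everywhere. Integrating along almost every line $y+z=\text{const}$, and then using continuity, gives
\[
F(\tau,0)\ge F(0,\tau)-h(\alpha).
\]
Finally, $Np_k\ln(1/q_k)\le I(S_k;V_k^z)\le(\epsilon_k+z\nu_k)r_k$, and the two bounds differ by $o(\ell^2)$. Hence
\[
I(S;G_\tau\mid V)\ge M[F_N(\tau,0)-F_N(0,0)]\ge\tau\sum_k\nu_kr_k-Mh(\alpha)-o(M).
\]
Let $\alpha,\delta\to0$. \hfill$\square$

\subsection{Proofs of parts (a) and (b)}
\noindent\textbf{Part (a).} Take $x_k=\lambda^\star_kR_k/M$ and $\epsilon_k=0$ in Proposition~1. Since $H(G_\tau\mid S)=\tau M\phi([K])$, we obtain the lower bound in
\begin{equation}
H(G_\tau)=\tau M\phi([K])+\sum_k\min\{\tau\lambda_k^\star,1\}R_k+o(M).
\label{eq:entropy}
\end{equation}
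The upper bound follows from Eq.~\eqref{eq:base} and $H(G_\tau)\le H(S_A)+\tau M\phi(A)$, with $A=\{k:\tau\lambda_k^\star>1\}$. By the coupling, Eq.~\eqref{eq:entropy} also holds in the original model. The case $\tau=1$ is part (a).

\step{Part (b).} We may assume $\epsilon\le1/2$. Give hints at level $\epsilon$ for the indices in $B=\{k:\lambda_k^\star<1-\epsilon\}$, and at level zero for the rest. This does not change the lower bound in Proposition~1 at leading order. Since $I(S;G)=I(V;G)+I(S;G\mid V)$, part (a) yields $I(V;G)=o(M)$.

Run the estimator on the coupled original graph, with any internal randomness fixed. For $k\in B$, let $U_k$ be a largest intersection of $S_k$ with a listed set. The original graph has entropy $o(M)$ given $G$, and each $U_k$ costs a further $O(\ell)$ nats. So $H(U\mid G)=o(M)$ and $I(V;U)=o(M)$.

On the other hand, the $V_k$ are independent. Each contains $U_k$ surely, but contains a fixed set $Q$ with probability only $q_k^{|Q|}$, where $q_k\le2N^{-\epsilon}$. Thus
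\[
I(V;U)\ge\sum_{k\in B}I(V_k;U_k)\ge(\epsilon\ell-\ln2)\sum_{k\in B}\E|U_k|.
\]
Hence $\sum_B\E|U_k|=o(K\ell)$. Returning to the original node sets changes this sum by $O(K\sqrt\ell)$. \hfill$\square$

\section{Attainment by the MDL criterion}
\label{app:mdl}
Let $A=\{k:\lambda^\star_k>t\}$, and define
\[
1-\rho_A=(1-\rho_0)\prod_{k\notin A}(1-c_k\pi_k),\qquad
g_e=\Prob(Y_e=1\mid S_A)=1-(1-\rho_A)\prod_{k\in A:\,e\subseteq S_k}(1-c_k).
\]
The quantity $1-\rho_A$ is bounded below. Call a hyperedge \emph{small} if it has at most $\ell^2$ nodes.

\step{Proposition 2.} \emph{In the independent model, let $t>1$, and let $\cH$ be any random candidate hypergraph, dependent on $S$ in any way, such that}
\begin{equation}
\sum_e\E|\theta_e(\cH)-g_e|=o(M),\quad
\E\sum_T|T|\le\sum_{k\in A}s_k+o(K\ell),\quad
\E\sum_T|T|^2\le\sum_{k\in A}s_k^2+o(K\ell^2).
\label{eq:three}
\end{equation}
\emph{Then $\E\,d(\cH,(S_k)_{k\in A})=o(K\ell)$.}

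\medskip\noindent\emph{Outline.}
\begin{itemize}
\item Delete a few memberships from $\cH$, which shortens its description, and try to recover $S_A$ from the remainder.
\item A true membership is lost only when one hyperedge of $\cH$ carried almost all the evidence for it.
\item Since $S_A$ is incompressible, this must be the case for almost every true interaction.
\end{itemize}

\subsection{Proof of part (c)}
It suffices to verify Eq.~\eqref{eq:three} for $\hat\cH$ in the original model, because both it and the conclusion of Proposition~2 are preserved by the coupling.

\step{Step 1 (cost of the minimizer).} For $\hat\cH$, define
\[
\Delta_d=\frac{\E L_{\rm data}}M-\phi(A),\qquad
\Delta_m=\frac{\E L_{\rm model}-R(A)}M,\qquad
\Delta_p=\frac1M\E\sum_T\binom{|T|}2-\sum_{k\in A}\pi_k\ge-C .
\]
Compare $\hat\cH$ with the true sets in $A$, rounding the $c_k$ and $\rho_A$ up to the grid. Rounding costs $O(1/\ell)$ per pair in expectation. Thus, for some $\delta_N\to0$,
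\begin{equation}
\Delta_d+t\Delta_m+\kappa_N\Delta_p\le\delta_N .
\label{eq:upper}
\end{equation}
For fixed $t'\ge1$, encode $\hat\cH$ and then only the pairs observed in $G_{1/t'}$. These pairs are chosen independently of $(G,\hat\cH)$, so
\[
H(\hat\cH,G_{1/t'})\le\E L_{\rm model}+\E L_{\rm data}/t'+2 .
\]
Put $\omega(\delta)=\limsup_NR(\{k:|\lambda_k^\star-t|\le\delta\})/M$, which tends to zero with $\delta$ by regularity. For $|t'-t|=\delta$, Eqs.~\eqref{eq:entropy} and~\eqref{eq:base} give
\begin{equation}
\Delta_d+t'\Delta_m\ge H(\hat\cH\mid G_{1/t'})/M-\delta\,\omega(\delta)-o(1).
\label{eq:lower}
\end{equation}
At $t'=t$ they give $\Delta_d+t\Delta_m\ge-\delta_N$, after enlarging $\delta_N$.

These two estimates at $t$ hold along every sequence satisfying Eq.~\eqref{eq:model}, so $\delta_N$ can be chosen to depend only on $C$ and $t$. Diagonalizing over integer $C$, we choose $\kappa_N\to0$ with $\delta_N/\kappa_N\to0$ for every $C$. Then $\Delta_p\le2\delta_N/\kappa_N\to0$ and $\Delta_d+t\Delta_m\to0$. Equation~\eqref{eq:lower} at $t'=t\pm\delta$ now gives $|\Delta_m|\le\omega(\delta)+o(1)$. Hence $\Delta_m\to0$ and $\Delta_d\to0$.

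The bound on $\Delta_p$ shows that hyperedges that are not small have expected total size $O(M/\ell^2)=o(K\ell)$. A small hyperedge costs at least $(1-o(1))\ell$ per node. The last two conditions of Eq.~\eqref{eq:three} follow.

\step{Step 2 (fit).} Put $\tau=1/t$ and $\tau'=1/(t+\delta)$. Equation~\eqref{eq:entropy} gives $H(G_\tau\mid S_A)\ge\tau M\phi(A)-o(M)$, while $H(G_{\tau'}\mid S_A)\le\tau'M\phi(A)$. Equation~\eqref{eq:lower} gives $H(\hat\cH\mid G_{\tau'})\le\delta\omega(\delta)M+o(M)$. Therefore
\[
(\tau-\tau')\sum_eH(Y_e\mid S_A,\hat\cH)\ge H(G_\tau\mid G_{\tau'},S_A,\hat\cH)\ge(\tau-\tau')M\phi(A)-\delta\omega(\delta)M-o(M).
\]
Since $\tau-\tau'=\Theta(\delta)$, letting $\delta\to0$ shows that $\sum_eH(Y_e\mid S_A,\hat\cH)\ge M\phi(A)-o(M)$.

Both $g_e$ and $\theta_e(\hat\cH)$ have total expected logarithmic loss $M\phi(A)+o(M)$. Each is thus within total expected divergence $o(M)$ of $\Prob(Y_e=1\mid S_A,\hat\cH)$. Pinsker's inequality gives the first condition of Eq.~\eqref{eq:three}. \hfill$\square$

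\subsection{Decoding the memberships of one node}
From now on, discard the interactions outside $A$ and use background density $\rho_A$. This changes neither $g_e$ nor $\phi$ on subsets of $A$. By Eq.~\eqref{eq:base}, the vector $(tR_k/M)_{k\in A}$ is feasible in the reduced model. For $\sigma\subseteq A$, put
\[
g_u(\sigma)=1-(1-\rho_A)\prod_{k\in\sigma:\,u\in S_k}(1-c_k),
\]
so that $g_{uv}=g_u(\sigma_v)$.

\step{Lemma 3.} \emph{For each $\omega>0$ there is $\delta'>0$ with the following property. Fix a node set $O$ with $|O|\ge3N/4$, and a node $v\notin O$. With probability $1-o(1)$, every $\sigma'\subseteq A$ with $|\sigma'|=|\sigma_v|$ and $\sum_{u\in O}|g_u(\sigma')-g_u(\sigma_v)|\le\delta'N$ satisfies $|\sigma_v\setminus\sigma'|\le\omega N/\ell$.}

\medskip\noindent\emph{Proof.} Condition on $\sigma=\sigma_v$. We may assume that $|\sigma|=O(N/\ell)$, and that Lemma~1 holds with $\mathcal K=\sigma$, $w_k=p_k$ and $x_k=R_k/M$. Here $x_kw_k/\pi_k=(2+o(1))\ell/N$.

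Put $\tilde g=\alpha+(1-2\alpha)g$ and $\psi(a,b)=-a\ln b-(1-a)\ln(1-b)$. For a competitor $\sigma'$, let $j=|\sigma\setminus\sigma'|$, and let $\bar g_u$ be the mean of $\tilde g_u(\sigma')$ given the memberships of $u$ in the interactions of $\sigma$. Define
\[
\Gamma(\sigma')=\sum_{u\in O}\bigl[\psi(\tilde g_u(\sigma),\bar g_u)-\psi(\tilde g_u(\sigma),\tilde g_u(\sigma'))\bigr].
\]
The summands are independent. By the weighted arithmetic--geometric mean inequality, the exponential of each has mean at most one. We will use, here and below, the bound
\begin{equation}
\binom Kj\le K^j/j!\le N^je^{K/N}=e^{j\ell+o(N)}.
\label{eq:count}
\end{equation}
There are at most $2^{|\sigma|}\binom Kj$ competitors for each $j$. So with probability $1-o(1)$, all of them satisfy $\Gamma(\sigma')\le j\ell+o(N)$.

For a lower bound, note that $\bar g_u$ depends on $\sigma'$ only through $\sigma\cap\sigma'$ and the scalar $\prod_{k\in\sigma'\setminus\sigma}(1-c_kp_k)$. It is a function of the memberships of $u$ in $\sigma\cap\sigma'$. Cross-entropy is at least entropy, so Lemma~1 gives
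\[
\E\,\psi(\tilde g_u(\sigma),\bar g_u)\ge\phi(A)+2j\ell/N-o(1).
\]
Apply Hoeffding's inequality, with a union bound over the $2^{|\sigma|}=e^{o(N)}$ intersections and a $1/N$-net for the scalar. The sum of these terms over $O$ is then within $o(N)$ of its mean for all $\sigma'$ at once.

If $\sigma'$ meets the closeness hypothesis, the subtracted terms total at most
\[
\sum_{u\in O}h(\tilde g_u(\sigma))+\delta'N/\alpha\le|O|[\phi(A)+h(\alpha)]+\delta'N/\alpha+o(N),
\]
by the law of large numbers and Lemma~1. Comparing the two bounds on $\Gamma$ gives $j\ell/2\le[h(\alpha)+\delta'/\alpha+o(1)]N$. Choose $\alpha$ small, and then $\delta'$. \hfill$\square$

\subsection{Proof of Proposition 2}
Fix $\epsilon\in(0,1)$. Call $k\in A$ \emph{matched} if $|S_k\setminus T|\le\epsilon s_k$ for some small $T\in\cH$. Choose constants in the following order:
\begin{itemize}
\item $\eta\in(0,\epsilon/4)$ with $(1-\eta)t>1$;
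\item $\omega$ so small that (T3) applies to node sets of size $(7C+2)\omega N$ and intersections of size $\epsilon\ell/(8C)$, and then $\delta'$ from Lemma~3;
\item $\xi>0$ so small that, for each $v$, with probability $1-o(1)$ at most $\omega N$ nodes $u$ have $1-g_{uv}<3C\xi$;
\item any positive $\chi\le\min\{\xi/4,\delta'/5\}$.
\end{itemize}
Such a $\xi$ exists because, given $\sigma_v$, the numbers of interactions covering the pairs $uv$ are independent with bounded mean.

Let $O$ be an independent uniform set of $\lceil(1-\eta)N\rceil$ \emph{old} nodes, and call the other nodes \emph{new}. All entropies below are conditioned on $O$. For each small $T$ and each new $v\in T$, \emph{hide} $v$ from $T$ independently with probability $\chi$. Call the result $\cH^-$, and abbreviate $\theta_e=\theta_e(\cH)$ and $\theta^-_e=\theta_e(\cH^-)\le\theta_e$. We encode $S_A$ in three parts.

\step{Step 1 (the thinned hypergraph).} By Eq.~\eqref{eq:three}, hyperedges that are not small have expected total size $o(K\ell)$. Listing $\cH^-$ costs $\ell$ per membership, plus $O(|T|\ln\ell)$ for each original hyperedge $T$. Hence
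\begin{equation}
H(\cH^-)\le(1-\eta\chi)\,\ell\sum_{k\in A}s_k+o(M).
\label{eq:thin}
\end{equation}

\step{Step 2 (the old nodes).} Write $S_O=(S_k\cap O)_{k\in A}$. Using common independent uniform variables, draw graphs $G'$ and $G''$ on $O$ with edge probabilities $g_e$ and $\theta_e=\theta_e^-$. They differ on $o(M)$ pairs in expectation, and $G''$ is independent of $S$ given $\cH^-$.

The graph $G'$ follows the reduced independent model on $O$. Apply Proposition~1 to it with $x_k=tR_k/M$. Because $(1-\eta)^2t>1-\eta$, we get $H(S_O\mid G')=o(M)$. Therefore
\[
H(S_O\mid\cH^-)\le H(S_O\mid G'')\le H(S_O\mid G')+H(G'\mid G'')=o(M).
\]

\step{Step 3 (the new nodes).} Let $v$ be new and $u$ old. Think of each hyperedge as producing the pair $uv$ independently with its density. The edge is lost through hiding only if every hyperedge that produced it has $v$ hidden. So, over the hiding,
\begin{equation}
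\E[\theta_{uv}-\theta^-_{uv}]\le\chi .
\label{eq:lost}
\end{equation}
All but an expected $o(N)$ new nodes satisfy the following:
\begin{itemize}
\item (T1), (T3), $|\sigma_v|=O(N/\ell)$, the conclusion of Lemma~3, and the condition defining $\xi$ all hold;
\item $\sum_{u}|\theta_{uv}-g_{uv}|=o(N)$, and $\sum_{\text{small }T\ni v}|T|^2\le N\ell^3$;
\item $\sum_{u\in O}(\theta_{uv}-\theta^-_{uv})\le2\chi N$.
\end{itemize}
The second item follows from Eq.~\eqref{eq:three} and Markov's inequality. The third follows from Eq.~\eqref{eq:lost}, since the Efron--Stein inequality bounds the variance by $N\ell^3$. For the remaining new nodes we transmit $\sigma_v$ directly, at total expected cost $o(M)$.

For a node satisfying these conditions, transmit $|\sigma_v|$. The receiver picks $\hat\sigma\subseteq A$ of that size minimizing $\sum_{u\in O}|g_u(\hat\sigma)-\theta^-_{uv}|$. By the triangle inequality and Lemma~3, $|\sigma_v\setminus\hat\sigma|\le\omega N/\ell$. Transmit $\sigma^0=\hat\sigma\cap\sigma_v$, at cost $O(N/\ell)$. The receiver then forms
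\[
D=\{u\in O:\ \theta^-_{uv}>g_u(\sigma^0)+\xi\ \text{ or }\ 1-g_u(\sigma^0)<3C\xi\}.
\]
A node of $D$ lies in some $S_k$ with $k\in\sigma_v\setminus\sigma^0$, or has $|\theta_{uv}-g_{uv}|>\xi$, or has $1-g_{uv}<3C\xi$. Thus $|D|\le(7C+2)\omega N$. The receiver next forms two lists:
\begin{align*}
\mathcal L_1&=\{k:|S_k\cap D|\ge\epsilon s_k/8\},\\
\mathcal L_2&=\{k:|S_k\cap T\cap O|\ge2\text{ for some small }T\in\cH^-\text{ containing }v\}.
\end{align*}
By (T3) and (T1), they have at most $N$ and $N\ell^4$ elements. So transmitting $\sigma_v\cap(\mathcal L_1\cup\mathcal L_2)$ costs $O(N\ln\ell/\ell)=o(N)$.

Call $(k,v)$ \emph{costly} if $k\in\sigma_v$ lies outside $\sigma^0\cup\mathcal L_1\cup\mathcal L_2$. By Eq.~\eqref{eq:count}, these memberships can be sent for $\ell$ nats each, plus $o(N)$ per node. The three parts determine $S_A$, whose entropy is $\ell\sum_As_k+o(M)$. With Eq.~\eqref{eq:thin}, this yields
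\begin{equation}
\E\,\#\{\text{costly memberships}\}\ge\eta\chi\sum_{k\in A}s_k-o(K\ell).
\label{eq:costly}
\end{equation}

\step{Step 4 (costly memberships come from matches).} Condition on $(S,\cH,O)$, and let $v\in S_k$ be new. We discard an expected $o(K\ell)$ memberships so as to assume that
\begin{itemize}
\item $|S_k\setminus O|\le\epsilon s_k/2\le|S_k\cap O|$;
\item at most $\epsilon s_k/8$ nodes $u\in S_k$ are \emph{misfit}, meaning that $|\theta_{uv}-g_{uv}|>\xi$.
\end{itemize}
The first item is the law of large numbers. For the second, there are $o(M)$ misfit pairs in expectation, and the number of interactions covering a pair has bounded second moment. By Cauchy--Schwarz, misfit pairs are covered $o(M)$ times in total, and Markov's inequality applies.

Call a small $T\in\cH$ a \emph{witness} if $v\in T$ and $|S_k\cap T\cap O|\ge2$. The membership can be costly only if $v$ is hidden from every witness. With two or more witnesses, this has probability at most $\chi^2$. Otherwise let $Q$ be $S_k\cap O$ minus the witness, if there is one.

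If $|Q|<\epsilon s_k/2$, then there is a witness and $k$ is matched. The membership is costly with probability at most $\chi$.

If $|Q|\ge\epsilon s_k/2$ and the membership is costly, then at least half of the nodes $u\in Q$ are outside $D$ and not misfit. For such a node, $k\notin\sigma^0$ gives
\[
g_{uv}-g_u(\sigma^0)\ge c_k[1-g_u(\sigma^0)]\ge3\xi,
\]
and therefore $\theta_{uv}-\theta^-_{uv}\ge\xi$. By Eq.~\eqref{eq:lost}, this last event has probability at most $\chi/\xi\le1/4$. These events are independent over $u\in Q$, because no small hyperedge containing $v$ contains two nodes of $Q$. Hence the membership is costly with probability $o(1)$.

Being matched does not depend on $O$. Summing the three cases gives
\[
\E\,\#\{\text{costly memberships}\}\le\eta\chi\,\E\sum_{k\text{ matched}}s_k+\eta\chi^2\sum_{k\in A}s_k+o(K\ell).
\]
Compare this with Eq.~\eqref{eq:costly}, and let $\chi\to0$. The expected number of unmatched $k\in A$ is $o(K)$.

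\step{Conclusion.} Let $\epsilon\to0$ slowly. Apart from an expected $o(K)$ exceptions, each $k\in A$ has $|S_k|=(1+o(1))s_k$ and can be assigned a small $T(k)$ with $|S_k\cap T(k)|\ge(1-o(1))s_k$. By (T2), a small $T$ receives fewer than $\ell^3$ indices, and $|T|\ge(1-o(1))\sum_{k:T(k)=T}s_k$. If $n_*$ indices share their hyperedge with another index, then
\[
\sum_T|T|^2\ge(1-o(1))\Bigl[\sum_{k\text{ assigned}}s_k^2+n_*(\ell/C)^2\Bigr].
\]
The third condition of Eq.~\eqref{eq:three} forces $\E n_*=o(K)$. Dropping these indices leaves a one-to-one matching, whose loss is
\[
\sum_{k\in A}|S_k|+\sum_T|T|-2\sum_{k\text{ retained}}|S_k\cap T(k)|.
\]
By the second condition of Eq.~\eqref{eq:three}, its expectation is $o(K\ell)$. This proves Proposition~2 and completes the proof of the Theorem. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{young} J.-G. Young, G. Petri, and T. P. Peixoto, Hypergraph reconstruction from network data, Commun. Phys. \textbf{4}, 135 (2021).
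\bibitem{hwx} B. Hajek, Y. Wu, and J. Xu, Information limits for recovering a hidden community, IEEE Trans. Inf. Theory \textbf{63}, 4729 (2017).
\bibitem{zzk} Y. Zang, Y. Zhang, and A. Kirkley, Scalable detection of higher-order interactions in network data, arXiv:2609.33635.
\bibitem{bgp} G. Bresler, C. Guo, and Y. Polyanskiy, Thresholds for reconstruction of random hypergraphs from graph projections, in \emph{Proc. COLT} (2024).
\bibitem{bgpy} G. Bresler, C. Guo, Y. Polyanskiy, and A. Yao, Partial and exact recovery of a random hypergraph from its graph projection, arXiv:2502.14988.
\bibitem{glx} S. Gong, Z. Li, and Q. Xu, Detection and reconstruction of a random hypergraph from noisy graph projection, arXiv:2506.17527.
\bibitem{mg} A. Morgan and C. Guo, Achievability of heterogeneous hypergraph recovery from its graph projection, arXiv:2603.01268.
\bibitem{nrs} S. Nikoletseas, C. Raptopoulos, and P. G. Spirakis, Maximum cliques in graphs with small intersection number and random intersection graphs, arXiv:1204.4054.
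\bibitem{grs} A. G\"obel, J. Ruff, and L. Schiller, Robust algorithms for finding cliques in random intersection graphs via sum-of-squares, arXiv:2511.20376.
\bibitem{mk} A. S. Motahari and A. K. Khandani, To decode the interference or to consider it as noise, arXiv:0711.3176.
\bibitem{gt} F. Guerra and F. L. Toninelli, The thermodynamic limit in mean field spin glass models, Commun. Math. Phys. \textbf{230}, 71 (2002).
\bibitem{bm} J. Barbier and N. Macris, The adaptive interpolation method: A simple scheme to prove replica formulas in Bayesian inference, arXiv:1705.02780.
\bibitem{kw} D. J. Kleitman and K. J. Winston, On the number of graphs without 4-cycles, Discrete Math. \textbf{41}, 167 (1982).
\bibitem{gkl} T. Gr\"ohn, J. Karjalainen, and L. Leskel\"a, Clique and cycle frequencies in a sparse random graph model with overlapping communities, arXiv:1911.12827.
\bibitem{yl} J. Yang and J. Leskovec, Community-affiliation graph model for overlapping network community detection, in \emph{Proc. ICDM} (2012).
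\bibitem{bc} A. R. Barron and T. M. Cover, Minimum complexity density estimation, IEEE Trans. Inf. Theory \textbf{37}, 1034 (1991).
\bibitem{fuj} S. Fujishige, Lexicographically optimal base of a polymatroid with respect to a weight vector, Math. Oper. Res. \textbf{5}, 186 (1980).
\end{thebibliography}
\end{document}
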